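# AN EXPONENTIAL LOWER BOUND FOR MINIMUM-MEAN CYCLE CANCELING WITH A NONSEPARABLE COST FUNCTION AND UNIT CAPACITIES

Claude

*Autonomous unpublished manuscript*

Minimum-mean cycle canceling is examined for the submodular flow problem with an M-convex boundary cost. With unit capacities and a separable cost, the algorithm (breaking ties by fewest arcs) needs polynomially many iterations, however large the costs are. It is shown that with a nonseparable cost it can need $2^{\Omega(n)}$ iterations on a unit-capacity path with $n$ vertices, under every tie-breaking rule. The bound persists when the minimum mean is approximated within a constant factor, provided that the canceled cycles satisfy a minimality condition. The costs have exponentially many digits, which is unavoidable. When they are encoded with binary exponents, computing the flow at which the algorithm stops is PSPACE-hard.

## 1. Introduction

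Canceling negative cycles is a basic method for minimum cost flows, and Goldberg–Tarjan [8] made it strongly polynomial by choosing cycles of minimum mean length. Karzanov–McCormick [12] treated separable convex costs. For the submodular flow problem of Edmonds–Giles [5], Cui–Fujishige [2] gave a finite version of the minimum-mean rule, Zimmermann [20] a pseudo-polynomial variant, and Wallacher–Zimmermann [18] a polynomial one. Iwata–McCormick–Shigeno [10] obtained strongly polynomial cycle-canceling algorithms for linear costs.

Murota [15] extended the negative cycle criterion to nonseparable costs. Let $G=(V,A)$ be a directed graph with integral capacities $\underline c\le\overline c$ and arc costs $\gamma$. Write $\partial\varphi(v)$ for the net outflow of $\varphi:A\to\mathbb Z$ at $v$, and $\chi$ for characteristic vectors. A function $\omega:B\to\mathbb R$ on a nonempty set $B\subseteq\mathbb Z^V$ is *M-concave* if it has the following property.

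**(EXC)** Whenever $x,y\in B$ and $x(u)>y(u)$, there is $v$ with $x(v)<y(v)$ such that $x-\chi_u+\chi_v$ and $y+\chi_u-\chi_v$ belong to $B$ and
$$\omega(x)+\omega(y)\le\omega(x-\chi_u+\chi_v)+\omega(y+\chi_u-\chi_v).$$

For $B\subseteq\{0,1\}^V$ these are the matroid valuations of Dress–Wenzel [4].

**[Problem (P)]** Minimize
$$\Gamma(\varphi)=\sum_{a\in A}\gamma(a)\varphi(a)-\omega(\partial\varphi)$$
over integral flows with $\underline c\le\varphi\le\overline c$ and $\partial\varphi\in B$.

The auxiliary network $\mathcal N_\varphi$ of a feasible flow contains the usual residual arcs of $G$, with lengths $\pm\gamma(a)$. For $u\ne v$ with $\partial\varphi-\chi_u+\chi_v\in B$, it also contains an *exchange arc* $(u,v)$ of length $\omega(\partial\varphi)-\omega(\partial\varphi-\chi_u+\chi_v)$. A flow is optimal exactly when $\mathcal N_\varphi$ has no negative cycle [15, Theorem 3.2]. Remark 3.1 of [15] proposes the resulting cycle-canceling algorithm. We ask whether the minimum-mean rule makes it strongly polynomial, at least for unit capacities.

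Cycles are simple and directed. To *cancel* a cycle is to send one unit along its residual arcs. For a nonoptimal flow $\varphi$, let $-\varepsilon(\varphi)$ be the minimum mean length of a cycle in $\mathcal N_\varphi$. For an integer $\alpha\ge1$ we consider the following scheme.

**[Algorithm CC($\alpha$)]** While $\varphi$ is not optimal, cancel any cycle $Q$ such that

**(S1)** the mean length of $Q$ is at most $-\varepsilon(\varphi)/\alpha$;

**(S2)** every cycle on a proper subset of the vertices of $Q$ has a larger mean length than $Q$.

For example, one may take a cycle with the fewest arcs among those satisfying (S1). Condition (S2) keeps the flow feasible, as the choice of fewest arcs does in [15, Lemma 5.2].

With unit capacities there is good reason to expect a polynomial bound. Each iteration closes an inverse polynomial fraction of the optimality gap. For separable costs, a lemma of Goemans converts this convergence into a bound independent of the costs (Theorem 3.3). Moreover, valuated matroid intersection has a strongly polynomial augmenting algorithm, alongside a weakly polynomial cycle-canceling one (Murota [14]).

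We show that the expectation is false. Take $G$ to be a path with $n$ vertices, unit capacities and zero arc costs. For $n\ge C\alpha^{12}$, where $C$ is an absolute constant, a suitable valuation of a uniform matroid and a suitable initial flow force **every** run of CC($\alpha$) to take $2^{\Omega(n/\alpha^9)}$ iterations (Theorem 3.2). For fixed $\alpha$ this is best possible up to the constant in the exponent. The delay occurs although each iteration divides the gap by at least $n^2$. The construction can also simulate polynomial-space computation (Theorem 4.1).

Earlier bad examples for cycle canceling, such as those of Zadeh [19] and McCormick–Shioura [13], concern other rules and do not have unit capacities. The idea of making an optimization algorithm perform a hard computation appears in Disser–Skutella [3] and Fearnley–Savani [7]. Our results limit a method and not the problem, for which polynomial algorithms are known (see Iwata–Moriguchi–Murota [11]).

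The main tool is a matroid valuation built from an assignment problem with exponentially many jobs. It is a weighted counterpart of an idea of Balcan–Harvey [1], who construct matroids by imposing Hall-type inequalities only on small subfamilies of an expanding set system.

Section 2 gives the construction. Section 3 states the iteration bounds, and Section 4 derives the hardness theorem. The lower bound is proved in Section 5 and the upper bounds in the Appendix.

## 2. Truncated assignment functions

### 2.1. Definitions

Let $1\le K\le r\le|V|$ with $r\ge2$. Let $J$ be a finite set of *jobs*, where job $j$ has a cost function $h_j:V\to\mathbb R_{\ge0}$. For an $r$-subset $X$ of $V$ and $W\subseteq J$ with $|W|\le K$, put
$$f_W(X)=\min\Big\{\sum_{j\in W}h_j(\sigma(j))\ \Big|\ \sigma:W\to X\text{ injective}\Big\}.$$
The *truncated assignment function* is
$$f(X)=\max\{f_W(X)\mid W\subseteq J,\ |W|\le K\}.\tag{2.1}$$
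For $S\subseteq V$, let $J(S)$ be the set of jobs that have zero cost at fewer than $K$ elements of $S$.

### 2.2. Fundamental properties

**Lemma 2.1.** *If $S\subseteq X$ and $|J(S)|\le K$, then $f(X)=f_{J(S)}(X)$.*

*Proof.* Let $|W|\le K$. An assignment of $W\cap J(S)$ extends to $W$ at no cost, since each remaining job has at least $K$ elements of zero cost in $X$. Costs are nonnegative, so
$$f_W(X)\le f_{W\cap J(S)}(X)\le f_{J(S)}(X).$$
The choice $W=J(S)$ is allowed in (2.1). ∎

**Theorem 2.2.** *If $|J(S)|\le K$ for every $(r-2)$-subset $S$ of $V$, then $-f$ is a valuation of the uniform matroid of rank $r$.*

*Proof.* It is well known that each $-f_W$ is a valuation (cf. [15, Example 2.3]). Indeed, add $r-|W|$ jobs of zero cost and take optimal assignments onto $X$ and $Y$. Their union contains an alternating path from any given $u\in X-Y$ to some $v\in Y-X$. Switching along it gives assignments onto $X-u+v$ and $Y+u-v$ with the same total cost.

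By the local exchange theorem [16, Theorem 5.2.25], a real function on the bases of a matroid is a valuation if the exchange property holds for all bases $X,Y$ with $|X-Y|=2$. For such a pair, all sets in the exchange inequality contain $S=X\cap Y$. On these sets $f=f_{J(S)}$ by Lemma 2.1, so the inequality holds. ∎

### 2.3. An example on a path

Put
$$\kappa=4\alpha,\qquad \rho=\kappa^3,\qquad D=2\rho+1.$$
Let $q,k,K$ be positive integers with
$$(6q+4k)D<K,\tag{2.2}$$
and put $r=3K$. A *word* is an element of $\{1,\dots,q\}^r$. A *line* is a sequence of words $s_0,\dots,s_T$, with $T\ge1$, in which consecutive words differ in every position. We assume that a family of lines is given such that

**(C)** no word occurs twice in the family, and any two of its words agree in at most $k$ positions.

Let $V=\{1,\dots,n\}$ with $n\ge rqD$, and put $\theta=n^{-4}$. Divide the first $rqD$ vertices into $r$ intervals called *tracks*, and each track into $q$ intervals of $D$ vertices called *cells*. A *configuration* consists of one vertex from each track. We call these vertices *tokens*.

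**Jobs.** Each line has its own jobs, numbered $0,\dots,TK-1$. We suppress the line in the notation.

For $0\le j\le TK$ write $j=tK+g$ with $0\le g<K$. In the configuration $X_j$, the token of track $i$ is at the center of cell $s_{t+1}(i)$ if $i\le3g$, and at the center of cell $s_t(i)$ otherwise. Job $j$ *owns* tracks $3g+1,3g+2,3g+3$, which are the tracks where $X_j$ and $X_{j+1}$ differ. Its *home* $H_j$ is the union of these three tracks and the cells containing the other tokens of $X_j$.

**Targets.** For $b=1,2,3$, walk in track $3g+b$ from the token of $X_j$ to the token of $X_{j+1}$. List in order the visited vertices whose distance from the start is at least $\kappa^{b-1}$. The list is nonempty because the walk has length at least $D$. Concatenating the three lists gives the *targets* $y_1,\dots,y_L$ of job $j$, where $L<n$ depends on the job.

For $0\le\lambda\le L$, let $X_{j,\lambda}$ be obtained from $X_j$ by moving tokens successively to $y_1,\dots,y_\lambda$, each within its own track. Then
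$$X_{j,0}=X_j,\qquad X_{j,L}=X_{j+1},\qquad X_{j,\lambda}\subseteq H_j.$$

**Costs.** Define
$$h_j(v)=\begin{cases}0&(v\notin H_j\text{ or }v=y_L),\\ \theta^{jn+\lambda}&(v=y_\lambda,\ 1\le\lambda<L),\\ \theta^{jn}&(\text{otherwise}),\end{cases}\tag{2.3}$$
and let $f$ be given by (2.1), using the jobs of all lines.

Thus a job would be satisfied by any token outside its home, but its targets offer almost the same saving at a much shorter distance. Each job moves three tokens. This is what keeps the number of competing jobs down to $r/3$, as we now verify.

Call two jobs *remote* if they belong to different lines or their numbers differ by at least $K$.

**Lemma 2.3.** *The homes of two remote jobs have fewer than $K$ common vertices. Consequently $|J(S)|\le K$ whenever $|S|\ge r-2$, and $-f$ is a matroid valuation.*

*Proof.* The tracks owned by the two jobs contribute at most $6qD$ common vertices. On any other track, each home is a single cell, specified by one of the two words associated with the job.

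The words used by the two jobs on such a track are distinct. For different lines this follows from (C). On one line, the index of the word used by job $j$ equals the number of earlier jobs owning the track, and this number increases over any $K$ consecutive jobs. At most four pairs of words are involved, so the cells coincide on at most $4k$ tracks. The first assertion now follows from (2.2).

If $i,j\in J(S)$, then each of $H_i,H_j$ misses at most $K-1$ elements of $S$. Hence
$$|H_i\cap H_j|\ge(3K-2)-2(K-1)=K.$$
So $J(S)$ contains no remote pair, which gives $|J(S)|\le K$. Theorem 2.2 applies. ∎

**The network.** Let $G$ have the arcs $(v+1,v)$ for $1\le v<n$, with $\underline c=0$, $\overline c=1$ and $\gamma=0$. Let $X^\circ$ consist of the smallest vertex of each track, and define
$$B=\{\chi_X-\chi_{X^\circ}\mid |X|=r\},\qquad \omega(\chi_X-\chi_{X^\circ})=-f(X).$$
By Lemma 2.3 this is an instance of (P).

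For a configuration $X$, let $\varphi_X$ send one unit from each token to the smallest vertex of its track. This flow is feasible, and $\Gamma(\varphi_X)=f(X)$.

## 3. Iteration bounds

The first theorem says that the algorithm has to follow the line on which it starts.

**Theorem 3.1.** *In the instance of Section 2.3, start CC($\alpha$) at the flow $\varphi_{X_0}$ of any line. Every run takes at least $3KT$ iterations and stops at the flow $\varphi_{X_{TK}}$ of that line. Each iteration divides the optimality gap by at least $n^2$. The same holds if arbitrary minimum-mean cycles are canceled.*

*Proof.* See Section 5.1. ∎

A long line then gives the main result.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. For all integers $\alpha\ge1$, $n\ge C\alpha^{12}$ and $1\le T\le2^{n/(C\alpha^9)}$, there are an instance of (P) and a feasible initial flow such that*

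(i) *$G$ is a directed path with $n$ vertices, and $\underline c=0$, $\overline c=1$, $\gamma=0$;*

(ii) *$\omega$ is a translate of a valuation of a uniform matroid, with integer values in $[-2^{n^3T},0]$;*

(iii) *every run of CC($\alpha$), and every run of minimum-mean cycle canceling, takes at least $T$ iterations.*

*Proof.* See Section 5.2. ∎

For comparison we record the upper bounds that follow from standard arguments.

**Theorem 3.3.** *Consider an instance of (P) with real costs and finite capacities. Put $N=\sum_{a\in A}(\overline c(a)-\underline c(a))$, and assume $N\ge2$. Then CC($\alpha$) maintains feasibility, and its number of iterations is*

(1) *at most $2^N$;*

(2) *$O(\alpha N\log(\Delta+2))$ if the costs are integral and $\Delta$ is the initial optimality gap;*

(3) *$O(\alpha N^2\log N)$ if $\omega$ is separable concave on $B$.*

*Proof.* See the Appendix. ∎

**Remark 3.1.** In Theorem 3.2 we have $N=n-1$. For fixed $\alpha$, bound (1) is therefore tight up to the constant in the exponent. Bound (2) is tight up to a polynomial factor in $N$, for $\log\Delta$ ranging up to $2^{\Omega(N)}$. Bound (3) shows that nonseparability is the cause of the exponential behavior. ∎

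**Remark 3.2.** The feasible boundaries in our example form a translate of the base family of a matroid. The augmenting algorithm of [14] thus finds an optimal flow with polynomially many evaluations and arithmetic operations. We make no claim about cycle selection rules that abandon (S1) or (S2). The exponents of $\alpha$ have not been optimized. ∎

## 4. Hardness theorem

The function $\omega$ need not be given by an exponentially large table. Each value of $f$ is a sum of at most $K$ powers of $\theta$, and can be written as the list of their exponents in binary. Call an instance *succinct* if $\omega$ is given by a Boolean circuit producing such lists.

**Theorem 4.1.** *Given a succinct instance of (P) on a unit-capacity path and a feasible initial flow, it is PSPACE-hard to compute the flow at which minimum-mean cycle canceling stops. This holds even for instances in which that flow is independent of tie-breaking.*

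*Proof.* We use two known results.

- Given a reversible circuit $\pi$, a bit string $w_0$ and an integer $T\ge1$ in binary, computing $\pi^T(w_0)$ is PSPACE-hard (Eppstein [6]).
- Given $M$ distinct points of $\mathbb F_p^2$, all polynomials of degree at most $\nu$ passing through more than $\sqrt{\nu M}$ of them can be listed in time polynomial in $M,\nu,p$ (Guruswami–Sudan [9]).

Take $\alpha=1$, so that $D$ is a constant. Encode each pair $(t,w)$, where $0\le t\le T$ and $w$ is an input of $\pi$, by $\nu$ bits. Choose a prime $p$ with $2600D^3\nu<p\le5200D^3\nu$. Let $P_{t,w}$ be the polynomial over $\mathbb F_p$ having those bits as coefficients. Put
$$\beta=72D,\quad r=\beta p,\quad K=24Dp,\quad q=2p,\quad k=\beta\nu,\quad n=rqD.$$
Then (2.2) holds, since $p>24D\nu$.

Allot $\beta$ positions to each $\xi\in\mathbb F_p$. In these positions the word of $(t,w)$ has the symbol
$$1+P_{t,w}(\xi)+p\,(t\bmod2),$$
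where residues are taken in $\{0,\dots,p-1\}$. For each $w$, form a line from the words of $(t,\pi^t(w))$, $0\le t\le T$. Condition (C) holds because $\pi$ is a bijection and distinct polynomials of degree less than $\nu$ agree at fewer than $\nu$ points.

By Theorem 3.1, the algorithm started on the line of $w_0$ stops at the flow representing the word of $(T,\pi^T(w_0))$. Interpolation recovers $\pi^T(w_0)$.

It remains to evaluate $f(X)$ in polynomial time for an arbitrary $r$-set $X$. By Lemmas 2.1 and 2.3, $f(X)=f_{J(X)}(X)$.

Each element of $X$ determines a point of $\mathbb F_p^2$, namely the $\xi$ of its track and the residue represented by its cell. This gives at most $r$ points. If $j\in J(X)$, then $|X\cap H_j|>2K$, while the tracks owned by $j$ have only $3qD<K$ vertices. Hence the cells of one of the two words of $j$ contain more than $K/2$ elements of $X$. The corresponding polynomial passes through more than
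$$\frac{K}{2\beta D}=\frac p{6D}>\sqrt{\nu r}$$
of the points.

We list all such polynomials. One that encodes a pair $(t,w)$ is associated with at most $2K$ jobs, whose costs can be computed from $t$, $w$, $\pi(w)$ and $\pi^{-1}(w)$. Testing these jobs gives $J(X)$.

Finally, $f_{J(X)}(X)$ is the value of an assignment problem. Replace the exponents of $\theta$ occurring in it by their ranks in sorted order. Since $K\theta<1$, this preserves all comparisons between assignments, and the resulting numbers have polynomially many digits. An optimal assignment, and hence the list representing $f(X)$, is thus found in polynomial time. ∎

## 5. Proofs

### 5.1. Proof of Theorem 3.1

Fix a line. We first determine $f$ along it.

**Lemma 5.1.** *Let $X=X_{j,\lambda}$ with $0\le\lambda<L$, and put $\delta=\theta^{jn+\lambda}$. Then*
$$\min_{u\in X}h_j(u)=\delta,\qquad \delta\le f(X)\le(1+K\theta)\delta.$$
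*Moreover, $f(X_{TK})=0$.*

*Proof.* The set $X$ lies in $H_j$ and contains no target $y_\mu$ with $\mu>\lambda$. It contains $y_\lambda$ if $\lambda\ge1$. So the minimum is $\delta$, and it is attained in a track owned by $j$. Taking $W=\{j\}$ gives $f(X)\ge\delta$.

For the upper bound, let $|W|\le K$ and assign the members of $W$ in the following order.

1. Job $j$ receives a token of cost $\delta$ in one of its own tracks.
2. A job $i$ of this line with $j-K<i<j$ receives its last target, at zero cost. That target is still in $X$, since none of the jobs $i+1,\dots,j$ owns its track. The tokens used so far lie in distinct tracks.
3. A job $i$ remote from $j$ receives an unused token outside $H_i$, at zero cost. There are more than $2K$ tokens outside $H_i$, because $|X\cap H_i|\le|H_j\cap H_i|<K$.
4. A job $i$ of this line with $j<i<j+K$ receives any unused token. Its cost is at most $\theta^{(j+1)n}\le\theta\delta$.

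The total cost is at most $(1+K\theta)\delta$.

For $X_{TK}$ use the same assignment with $j=TK-1$, giving job $j$ its last target. There are no jobs of the fourth kind, so the cost is zero. ∎

Since $f\ge0$, the flow $\varphi_{X_{TK}}$ is optimal and the optimal value is zero.

Keep $X=X_{j,\lambda}$ and $\delta$ as in Lemma 5.1, and put $\eta=n\theta=n^{-3}$. Let the next target $y_{\lambda+1}$ lie in track $3g+b$. Let $u^*$ be the token of that track, and put $d=\kappa^{b-1}$. Then
$$|u^*-y_{\lambda+1}|\le d,\qquad \kappa d\le\rho<n.\tag{5.1}$$

Call a vertex $v$ *useful* if $h_j(v)<\delta$. Equivalently, $v\notin H_j$ or $v=y_\mu$ with $\mu>\lambda$. Call a pair $(u^*,y_\mu)$ an *advance* if $\mu>\lambda$ and $y_\mu$ is in the track of $u^*$.

The exchange arcs of $\mathcal N_{\varphi_X}$ are the pairs $(u,v)$ with $u\in X$ and $v\notin X$. The negative of the length of such an arc is
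$$\operatorname{gain}(u,v)=f(X)-f(X-u+v).$$
All other arcs have length zero.

**Lemma 5.2.** *Let $u\in X$ and $v\notin X$.*

(1) *We have $\operatorname{gain}(u,v)\le(1+\eta)\delta$. If $v$ is not useful, then $\operatorname{gain}(u,v)\le\eta\delta$.*

(2) *If $(u,v)$ is an advance, then $f(X-u+v)\le\eta\delta$ and $\operatorname{gain}(u,v)\ge(1-\eta)\delta$.*

(3) *If $v$ is useful and $|u-v|<\kappa d$, then $(u,v)$ is an advance.*

*Proof.* (1) Lemma 5.1 gives $f(X)\le(1+\eta)\delta$, and $f$ is nonnegative. If $v$ is not useful, then every element of $X-u+v$ costs at least $\delta$ for job $j$, so $f(X-u+v)\ge\delta$.

(2) Here $X-u+v=X_{j,\mu}$ with $\mu>\lambda$. Lemma 5.1, applied to $X_{j+1}$ when $\mu=L$, gives $f(X_{j,\mu})\le2\theta\delta\le\eta\delta$.

(3) Every token of $X$ is at the center of a cell contained in $H_j$, or lies between two centers in a track owned by $j$. So every vertex within distance $\rho$ of $u$ lies in $H_j$ and in the track of $u$. By (5.1) this applies to $v$.

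Being useful, $v$ is a target $y_\mu$ with $\mu>\lambda$. Its track is therefore $3g+b'$ with $b'\ge b$. If $b'>b$, then $u$ is still at its position in $X_j$, and the definition of the targets gives $|u-v|\ge\kappa^{b'-1}\ge\kappa d$. Hence $b'=b$. ∎

For an advance $(u^*,y_\mu)$, the residual arcs contain the path from $y_\mu$ to $u^*$. It consists of empty arcs if $y_\mu>u^*$, and of reversed saturated arcs if $y_\mu<u^*$. Together with the exchange arc $(u^*,y_\mu)$ it forms an *advancing cycle*. Canceling this cycle changes $\varphi_X$ into $\varphi_{X_{j,\mu}}$.

**Lemma 5.3.** *Suppose that a cycle $Q$ in $\mathcal N_{\varphi_X}$ satisfies (S1), and that no cycle on a proper subset of its vertices has a strictly smaller mean length. Then $Q$ is an advancing cycle.*

*Proof.* Define the *rate* of a cycle as its mean length divided by $-\delta$. By (5.1), the advancing cycle for $y_{\lambda+1}$ has at most $2d$ arcs. Its rate is at least $(1-\eta)/(2d)$ by Lemma 5.2(2). Hence (S1) gives
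$$\operatorname{rate}(Q)\ge\frac{1-\eta}{2\alpha d}=\frac{2(1-\eta)}{\kappa d}.\tag{5.2}$$

In particular $Q$ contains an exchange arc. Cut $Q$ into *segments*. Each segment consists of an exchange arc with head $v\notin X$, followed by the residual path from $v$ to the tail $u\in X$ of the next exchange arc. Since $G$ is a path, the segment has $|u-v|+1$ arcs.

Call a segment useful if its vertex $v$ is useful, and let $m$ be the number of useful segments. Lemma 5.2(1) gives
$$\operatorname{rate}(Q)\le\frac m{|Q|}+\eta.\tag{5.3}$$
As $\eta(2+\kappa d)<1$, inequalities (5.2) and (5.3) imply $m/|Q|>1/(\kappa d)$. So some useful segment has $\ell<\kappa d$ arcs.

By Lemma 5.2(3), its residual path runs from some $y_\mu$ to $u^*$, where $(u^*,y_\mu)$ is an advance. The corresponding advancing cycle $Q'$ has $\ell$ arcs, and
$$\operatorname{rate}(Q')\ge\frac{1-\eta}\ell.$$

Suppose that $Q$ has another segment. Only one segment ends at $u^*$, so by Lemma 5.2(3) every other useful segment has at least $\kappa d\ge\ell+1$ arcs. Every segment that is not useful has at least one arc. It follows that $|Q|\ge m\ell+1$. Using (5.3), $\ell\le|Q|\le n$ and $2\eta<n^{-2}$, we obtain
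$$\operatorname{rate}(Q)\le\frac1\ell-\frac1{\ell|Q|}+\eta\le\frac1\ell-\frac1{n^2}+\eta<\frac{1-\eta}\ell\le\operatorname{rate}(Q').$$
The vertices of $Q'$ form a proper subset of those of $Q$, which contradicts the hypothesis. Hence $Q$ has a single segment, and $Q=Q'$. ∎

Lemma 5.3 covers every cycle allowed in CC($\alpha$) and every minimum-mean cycle. By induction, a run visits only flows $\varphi_{X_{j,\lambda}}$, in increasing order. It cannot stop before $\varphi_{X_{TK}}$, because advancing cycles are negative.

An iteration moves one token, so each of the $TK$ jobs takes at least three iterations. By Lemma 5.2(2), each iteration reduces the gap from at least $\delta$ to at most $\eta\delta$. This proves Theorem 3.1.

**Remark 5.1.** The proof uses only that the size of a segment is an integer between $|u-v|$ and $|u-v|+1$. It therefore also applies to the ratio rule in which exchange arcs are not counted in the denominator of the mean. ∎

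### 5.2. Proof of Theorem 3.2

Put
$$k=\Big\lfloor\frac n{2700D^3}\Big\rfloor,\qquad K=5kD,\qquad r=15kD,\qquad q_0=90D,\qquad q=2q_0.$$
Then $rqD\le n$. Since $D\le129\alpha^3$, a sufficiently large $C$ ensures that $k>1080D$ and $T\le2^k-1$. The first inequality says $6q<k$, which implies (2.2).

We choose the words by the Gilbert–Varshamov argument. The number of elements of $\{1,\dots,q_0\}^r$ that agree with a given one in at least $k$ positions is at most
$$\binom rk q_0^{\,r-k}\le\Big(\frac{er}{kq_0}\Big)^kq_0^{\,r}\le2^{-k}q_0^{\,r}.$$
Hence we can greedily choose $w_0,\dots,w_T$ so that any two agree in fewer than $k$ positions. The words
$$s_t(i)=w_t(i)+q_0\,(t\bmod2)$$
form a line satisfying (C). Section 2.3 and Theorem 3.1 now give (i) and (iii).

Finally, multiply all costs by $\theta^{-TKn}=n^{4TKn}$. This does not affect the algorithm. The values of $f$ become nonnegative integers not exceeding $Kn^{4TKn}\le2^{n^3T}$, which gives (ii).

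## A. Appendix: Upper bounds

Write $x=\partial\varphi$ and $\omega(x,u,v)=\omega(x-\chi_u+\chi_v)-\omega(x)$. We use two results of [15].

- *Upper-bound lemma* (Lemma 2.3 there). For $y\in B$, the difference $y-x$ is a sum of $\|y-x\|_1/2$ vectors $\chi_{v_i}-\chi_{u_i}$, where the $(u_i,v_i)$ are exchange arcs and $\omega(y)-\omega(x)\le\sum_i\omega(x,u_i,v_i)$.
- *Unique-max lemma* (Lemma 2.4 there). Suppose that vertex-disjoint exchange arcs $(u_i,v_i)$ form the unique maximum-weight perfect matching from their tails to their heads, with weights $\omega(x,u,v)$. Then $y=x+\sum_i(\chi_{v_i}-\chi_{u_i})$ belongs to $B$, and $\omega(y)-\omega(x)$ equals the weight of the matching.

The next proof adapts that of [15, Lemma 5.1], where the technique is credited to Fujishige.

**Lemma A.1.** *Canceling a negative cycle $Q$ satisfying (S2) gives a feasible flow and changes $\Gamma$ by the length of $Q$.*

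*Proof.* Suppose that $Q$ has consecutive exchange arcs $(u,v)$ and $(v,w)$. Applying (EXC) to $x-\chi_u+\chi_v$ and $x-\chi_v+\chi_w$ gives
$$\omega(x,u,v)+\omega(x,v,w)\le\omega(x,u,w).$$
If $u=w$, then $Q$ is not negative. Otherwise the shortcut $(u,w)$ contradicts (S2). Thus the exchange arcs of $Q$ are vertex-disjoint.

Suppose that they violate the hypothesis of the unique-max lemma. Then some $p\ge2$ of them can be indexed cyclically as $(u_i,v_i)$ so that the arcs $(u_i,v_{i+1})$ exist and have no greater total length.

Subtract the mean length of $Q$ from all arc lengths, so that $Q$ has length zero. Let $P_i$ be the path along $Q$ from $v_{i+1}$ to $u_i$. The paths $P_i$ and the arcs $(u_i,v_i)$ together form a closed walk in $Q$, which has length zero. Hence the cycles $P_i+(u_i,v_{i+1})$ have nonpositive total length, and one of them has nonpositive length. That cycle omits $v_i$, contrary to (S2).

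The unique-max lemma therefore applies and gives the assertion. ∎

*Proof of Theorem 3.3.* There are at most $2^N$ feasible flows, and $\Gamma$ strictly decreases. This gives (1).

Let $\varphi^*$ be optimal, and put $\varepsilon=\varepsilon(\varphi)$. Choose a potential under which all reduced lengths in $\mathcal N_\varphi$ are at least $-\varepsilon$.

Represent $\varphi^*-\varphi$ by at most $N$ residual arcs, counted with multiplicity. Since $\|\partial\varphi^*-\partial\varphi\|_1\le2N$, the upper-bound lemma represents $\partial\varphi^*-\partial\varphi$ by at most $N$ exchange arcs. All these arcs together form a circulation of length at most $\Gamma(\varphi^*)-\Gamma(\varphi)$. Potentials do not change the length of a circulation, so
$$\Gamma(\varphi)-\Gamma(\varphi^*)\le2N\varepsilon.$$
By Lemma A.1, an iteration decreases $\Gamma$ by at least $\varepsilon/\alpha$. The gap is therefore at least halved in every $2\alpha N$ iterations, which gives (2).

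For (3) we use Goemans' lemma (see Radzik [17]). It states that if $w\in\mathbb R^M$ and $z_1,\dots,z_p\in\{0,\pm1\}^M$ satisfy $0<\langle w,z_{i+1}\rangle\le\langle w,z_i\rangle/2$ for all $i<p$, then $p=O(M\log M)$.

The variables $\varphi(a)$ and $\partial\varphi(v)$ range over integer intervals of total length at most $3N$. Write them in unary. If $\omega$ is separable, we obtain
$$\Gamma(\varphi)=\text{const}+\langle w,z(\varphi)\rangle$$
for a fixed vector $w$ and $z(\varphi)\in\{0,1\}^{3N}$. The gap is $\langle w,z(\varphi)-z(\varphi^*)\rangle$, so it can be halved only $O(N\log N)$ times before it vanishes. This gives (3). ∎
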